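# The Largest Local Speed-up of the Parameterized Proximal Point Algorithm over Optimally Tuned ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parameterized Proximal Point Algorithm (P-PPA) of Bai, Zhang and Li was reported to beat the Alternating Direction Method of Multipliers (ADMM) on large lasso problems at high accuracy. In this paper, we determine how large this advantage can be near a solution. ADMM may use the best constant penalty, dual step length in $[1,2]$ and relaxation factor in $(0,2]$ for each problem. Fix any admissible parameters of P-PPA, and consider lasso problems with $n$ features whose solution is unique, strictly complementary and has a zero entry. At accuracy $\delta$, the largest ratio of the worst-case local iteration counts is
$$\Theta(L/\ln L),\qquad L=\min\{n,\ln(1/\delta)\},$$
for large $L$, with constants depending only on the fixed parameters. In particular, the local convergence factor of P-PPA can be at most $1-c/n$ while that of every such ADMM is at least $1-C\ln n/n^2$. The upper bound is achieved by one explicit penalty and extends to a class of convex problems with locally affine proximal mappings.

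**Keywords** Separable convex programming · Proximal point algorithm · ADMM · Lower bound · Lasso

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

This paper concerns the local speed of splitting methods for the problem
$$\min\{f(x)+g(y)\mid x-y=0,\ x,y\in\mathbb R^n\},\tag{1}$$
where $f$ and $g$ are closed proper convex functions, possibly taking the value $+\infty$. A two-block problem with constraint $Ax+By=c$, where $A$ and $B$ have full column rank, takes this form in the variables $Ax$ and $c-By$. Our main example is the *lasso*,
$$f(x)=\nu\|x\|_1,\qquad g(y)=\tfrac12\|Dy-b\|^2.\tag{2}$$

Many methods for (1) are instances of the Proximal Point Algorithm (PPA), including ADMM [2] and the relaxed customized PPA (R-PPA) [3,4]. Bai, Zhang and Li [1] introduced a proximal matrix with five parameters. They proved global convergence and an $O(1/t)$ ergodic rate for the resulting P-PPA, and also gave a relaxed version. In their lasso experiments, P-PPA overtook ADMM and R-PPA as the dimension grew and the tolerance decreased. Each competitor was run with a single penalty, so it remained unclear whether the advantage can survive optimal tuning, and how large it can be.

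Several related questions have been studied. Boley [5] and Liang et al. [6,7] described the local behaviour of ADMM and primal-dual methods by their iteration matrices. Ghadimi et al. [8] and Song et al. [9] optimized the parameters of ADMM on quadratic problems, and Giselsson and Boyd [10] obtained tight rates under smoothness and strong convexity. Tang and Zhang [11] and Bousselmi et al. [12] compared splitting methods through their worst cases over a class. More recently, Chen et al. [13] showed that ADMM lacks an $O(1/t)$ ergodic bound on the KKT residual. To our knowledge, no earlier work determines the largest advantage of P-PPA over tuned ADMM on one and the same problem.

Our contributions are the following. They hold for each fixed admissible parameter vector of P-PPA and for problems that are *regular* in the sense of Definition 1.

- Firstly, ADMM with one explicit penalty needs locally at most $O(L/\ln L)$ times as many iterations as P-PPA, where $L=\min\{n,\ln(1/\delta)\}\ge3$ (Theorem 1). A large local advantage therefore requires both a large dimension and a high accuracy.
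- Secondly, for large $L$ we construct lasso problems on which P-PPA has an advantage of this order over ADMM and R-PPA. This holds simultaneously for all penalties, all dual step lengths in $[1,2]$ and all relaxation factors in $(0,2]$ (Theorems 2 and 3).

Section 2 puts the methods in a common form. Section 3 proves the two bounds. Section 4 draws consequences for parameter tuning, and Section 5 concludes the paper.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{spr}$ for the spectral radius. A $3\times3$ matrix acts blockwise on $w=(x,y,\mu)$, and a scalar added to a matrix means a multiple of $I$. Real matrices and subspaces are complexified when necessary.

We begin with a lemma on matrix powers. Part (b) is a discrete form of an argument of Helffer and Sjöstrand [14].

**Lemma 1.** *Let $T$ be an $N\times N$ matrix with $\|T^j\|\le M$ for all $j\ge0$, and let $k\ge1$ be an integer.*

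(a) *If $\operatorname{spr}(T)^k\le1/4$, then $\|T^j\|\le M(6M)^N2^{-\lfloor j/k\rfloor}$.*

(b) *If $\operatorname{spr}(T)<\varrho\le1$ and $\|(z-T)^{-1}\|\le R$ on $|z|=\varrho$, then $\|T^j\|\le M^2(R/k)\varrho^{j-2k}$ for $j\ge2k$.*

*Proof.* (a) On $|z|=1/2$ we have
$$\|(z-T^k)^{-1}\|\le\|z-T^k\|^{N-1}/|\det(z-T^k)|\le(6M)^N.$$
Cauchy's formula for the powers of $T^k$ gives the claim.

(b) Put $v_i=\min\{i,k\}T^iw$. Then $(z-T)\sum_iv_iz^{-i}=\sum_{i<k}z^{-i}T^{i+1}w$ on $|z|=\varrho$. By Parseval's identity,
$$\sum_i\varrho^{-2i}\|v_i\|^2\le R^2kM^2\varrho^{-2k}\|w\|^2.$$
Each of the $k$ terms with $j-k<i\le j$ is at least $\varrho^{-2(j-k)}k^2M^{-2}\|T^jw\|^2$, which proves (b). ◇

All methods below have the form
$$0\in\big(\partial f(\tilde x),\partial g(\tilde y),0\big)+E\tilde w+Q(\tilde w-w),\qquad w^+=w+\alpha(\tilde w-w),\tag{3}$$
where $Ew=(-\mu,\ \mu,\ x-y)$.

**P-PPA.** Throughout the paper, we fix parameters satisfying the conditions of [1]:
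$$s>0,\quad\sigma>1/s,\quad(\sigma s-1)(\rho s-1)>\tau^2\varepsilon^2,\quad\tau\ne0,\quad0<\gamma<2.\tag{4}$$
Set
$$\beta_0=\frac{\tau^2}s,\quad\theta=\frac\varepsilon\tau,\quad p=\frac{\sigma s-1}{\tau^2},\quad q=\frac{\rho s-1}{\tau^2},\quad\kappa=\sqrt{1+\theta^2+p+q},\quad\beta_*=\kappa\beta_0.$$
Then $p,q>0$ and $pq>\theta^2$. Rescale the multiplier of [1] by $\mu=\tau\lambda$. P-PPA with relaxation factor $\gamma$ is then (3) with $\alpha=\gamma$ and
$$Q=G=\begin{pmatrix}\beta_0(p+\theta^2)&0&-\theta\\0&\beta_0(q+1)&1\\-\theta&1&1/\beta_0\end{pmatrix},$$
which is positive definite by [1, Lemma 2]. The case $\gamma=1$ is Algorithm 1 of [1]. For $\gamma\ne1$ we use the definition that opens [1, Section 3.2]; the last line of Algorithm 2 there contains an additional term, which we omit.

**ADMM.** Let $\mathcal L_\beta=f(x)+g(y)-\langle\mu,x-y\rangle+\frac\beta2\|x-y\|^2$. For
$$\beta>0,\qquad1\le\varphi\le2,\qquad0<\alpha\le2,\tag{5}$$
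the method ADMM$(\beta,\varphi,\alpha)$ computes
$$\tilde x=\arg\min\mathcal L_\beta(\cdot,y,\mu),\qquad\tilde\mu=\mu-\varphi\beta(\tilde x-y),\qquad\tilde y=\arg\min\mathcal L_\beta(\tilde x,\cdot,\tilde\mu)$$
and then relaxes by $\alpha$. This is (3) with
$$Q=\begin{pmatrix}0&0&1-1/\varphi\\0&\beta&1/\varphi\\0&1&1/(\varphi\beta)\end{pmatrix}.$$
For $\alpha=1$ it is the classical ADMM with dual step length $\varphi$, in the cyclic order $y,x,\mu$. For $\varphi=1$ it is the R-PPA of [3].

**Definition 1.** Problem (1) is *regular* if the following conditions hold.

1. It has a unique primal-dual solution $w^*=(x^*,x^*,\mu^*)$.
2. The mappings $\operatorname{prox}_f$ and $\operatorname{prox}_g$ are affine near $x^*+\mu^*$ and $x^*-\mu^*$, respectively. Their Jacobians there are denoted by $\Gamma_1$ and $\Gamma_2$.
3. If $\gamma>1$, then $\Gamma_1$ or $\Gamma_2$ is singular.

A lasso problem is regular if its solution is unique, has a zero entry, and is strictly complementary, meaning that $|\mu_i^*|<\nu$ whenever $x_i^*=0$. In this case $\Gamma_1$ is the projection onto the support of $x^*$, and $\Gamma_2=(I+D^TD)^{-1}$.

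In general, $\Gamma_i$ is symmetric with $0\preceq\Gamma_i\preceq I$. Near the solution, the graphs of $\partial f$ and $\partial g$ are translates of
$$\mathcal G_i=\{(\Gamma_i\xi,(I-\Gamma_i)\xi)\}=\{(x,u)\mid(I-\Gamma_i)x=\Gamma_iu\},\qquad i=1,2.$$
After $w^*$ is moved to the origin, (3) is therefore locally $w^+=Tw$ with $T=(1-\alpha)I+\alpha J$. Here $\tilde w=Jw$ is determined by
$$(u,v,0)+E\tilde w+Q(\tilde w-w)=0,\qquad(\tilde x,u)\in\mathcal G_1,\quad(\tilde y,v)\in\mathcal G_2.\tag{6}$$
Each method solves (6) uniquely by two proximal steps and linear combinations. Hence $\|J\|$ is bounded in terms of the parameters of the method alone.

Define
$$K(T,\delta)=\inf\{k\in\mathbb N\mid\|T^j\|\le\delta\text{ for all }j\ge k\},\qquad a(T)=-\ln\operatorname{spr}(T).$$
If $a(T)>0$, then $K(T,\delta)$ is the worst-case number of iterations, over starting points near $w^*$, after which the error stays within $\delta$ times its initial value.

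The subscripts $P$, $A$ and $*$ refer to P-PPA, ADMM$(\beta,\varphi,\alpha)$ and ADMM$(\beta_*,1,1)$, respectively. For example, $K_P(\delta)=K(T_P,\delta)$. We write $\Lambda=\ln(1/\delta)$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the parameters in (4).

## 3 Main results

In this section, we first reduce each method to a scalar function that acts as a penalty varying with the eigenvalue. We then show that this function is nearly constant for P-PPA, which gives the upper bound. Finally, we exploit its small variation to construct the lasso examples.

### 3.1 Reduction of the iteration matrices

The next lemma uses the standard factorization of a semidefinite proximal matrix; see [15].

**Lemma 2.** *For a regular problem, the following statements hold.*

(a) *$\|T_P^j\|\le C$ and $\|T_*^j\|\le C$ for all $j\ge0$.*

(b) *Every eigenvalue $z$ of $T_P$ satisfies $|z|^2\le1-c|1-z|^2$. Moreover, $0<a_P\le C$.*

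(c) *If $\frac12\le|z|\le1$ and $\operatorname{Re}(1-1/z)>0$, then $\|(z-T_*)^{-1}\|\le C/\operatorname{Re}(1-1/z)$.*

*Proof.* In both cases $Q=V^TV$, with $V=G^{1/2}$ or $V=(0,\beta_*^{1/2},\beta_*^{-1/2})$. Since $Jw$ depends only on $Vw$, we have $J=UV$ with $\|U\|\le C$. Multiplying (6) by $\tilde w$ gives $\|V\tilde w\|^2\le\langle V\tilde w,Vw\rangle$. Thus $J_0=VU$ satisfies
$$\|J_0\zeta\|^2\le\langle J_0\zeta,\zeta\rangle\ \text{ for real }\zeta,\qquad\|2J_0-I\|\le1.$$

Part (a) follows from
$$VT_PV^{-1}=(1-\tfrac\gamma2)I+\tfrac\gamma2(2J_0-I),\qquad T_*^j=UJ_0^{j-1}V\quad(j\ge1).$$
Part (c) follows from $(z-T_*)^{-1}=z^{-1}(I+U(z-J_0)^{-1}V)$ and $|z-\frac12|^2-\frac14=|z|^2\operatorname{Re}(1-1/z)$.

The formula for $T_P$ also gives $|z|^2\le1-\frac{2-\gamma}\gamma|1-z|^2$ for its eigenvalues. Uniqueness of $w^*$ excludes $z=1$, so $a_P>0$.

It remains to show that $\operatorname{spr}(T_P)\ge c$. If $\gamma>1$, then $J$ is not onto by Definition 1, so $1-\gamma$ is an eigenvalue. If $\gamma\le1$, use the third block row of (6), which reads $G_3=(E_3+G_3)J$. It implies $\|J\|_F^2\ge cn$. Hence $\operatorname{tr}T_P\ge\gamma\operatorname{tr}J_0\ge\gamma\|J_0\|_F^2\ge cn$, and $T_P$ has order $3n$. ◇

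Since $\|T^j\|\ge\operatorname{spr}(T)^j$, Lemmas 1(a) and 2 give
$$\Lambda/a_P\le K_P(\delta)\le C(n+\Lambda)/a_P.\tag{7}$$

To study the spectrum near 1, write $z=1+\alpha d/(1-d)$, so that $z-T=\alpha((1-d)^{-1}-J)$. Consider the system
$$(u,v,0)+(E+dQ)w=0.\tag{8}$$
Solving its second row for $\mu$, its third for $x$ and its first for $u$ yields
$$x=\chi_1(y+Yv),\qquad-u=\chi_2(Xy+v).\tag{9}$$
For P-PPA, with $p'=(pq-\theta^2)/\kappa^2>0$, the coefficients are
$$X=\frac{\beta_0\kappa^2d(1+p'd^2)}{1+pd^2},\qquad Y=\frac d{\beta_0(1+qd^2)},\qquad(\chi_1,\chi_2)=\frac{(1+qd^2,\ 1+pd^2)}{(1+d)(1-\theta d)}.$$
For ADMM, they are
$$X=\beta d,\qquad Y=\frac d{\beta(\varphi+(1-\varphi)d)},\qquad\chi_1=\chi_2=\frac{\varphi+(1-\varphi)d}{\varphi+d}.$$
Fix $d_0\in(0,\frac12]$ such that $\chi_1,\chi_2$ are finite and nonzero for $|d|\le d_0$. Put $\chi=\chi_1/\chi_2$, and define an $n\times n$ matrix $\mathcal K$ by
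$$\mathcal K\xi=\chi(I-\Gamma_1)(y+Yv)+\Gamma_1(Xy+v),\qquad y=\Gamma_2\xi,\quad v=(I-\Gamma_2)\xi.\tag{10}$$

**Lemma 3.** *Let $|d|\le d_0$. For each method, $z$ is an eigenvalue of $T$ if and only if $\mathcal K$ is singular. When the inverses exist,*
$$\|(z-T_*)^{-1}\|\le C\|\mathcal K_*^{-1}\|,\qquad\|\mathcal K_P^{-1}\|\le C\|(z-T_P)^{-1}\|.$$

*Proof.* In this proof, the implied constants may depend on the parameters of the method under consideration.

Given $w$, put $\tilde w=Jw$ and $e=(1-d)^{-1}w-\tilde w$. By (6), $\tilde w$ satisfies (8) with right-hand side $(1-d)Qe$. The elimination above therefore holds up to errors $O(\|e\|)$. Since $(\tilde x,u)\in\mathcal G_1$, the vector $\xi=\tilde y+v$ satisfies
$$\mathcal K\xi=O(\|e\|),\qquad w=O(\|\xi\|+\|e\|).$$
Thus $z-T$ is invertible whenever $\mathcal K$ is. As $\|\mathcal K_*\|\le C$, the first estimate follows.

Conversely, given $\xi$, define $y,v$ by (10), and let $\mu,x_0,u_0$ solve (8). Set $x=x_0-\chi_2\mathcal K\xi$ and $u=u_0+\chi_2\mathcal K\xi$. Then $(x,u)\in\mathcal G_1$, and $\hat w=(x,y,\mu)$ satisfies (8) with a right-hand side $e=O(\|\mathcal K\xi\|)$. The second row is exact, so $\xi=O(\|\hat w\|)$.

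If $\mathcal K\xi=0$ with $\xi\ne0$, then $J\hat w=(1-d)^{-1}\hat w$, and $z$ is an eigenvalue. For P-PPA and arbitrary $\xi$, the vector $w=(1-d)\hat w+G^{-1}e$ satisfies
$$Jw=\hat w,\qquad(z-T_P)w=\gamma(1-d)^{-1}G^{-1}e.$$
As $\|z-T_P\|\le C$, the second estimate follows. ◇

We now replace $d$ by a variable $t$ with $t^2=XY$, and define $\psi$ by
$$X=\beta_*t\,\psi(t),\qquad Y=\frac t{\beta_*\psi(t)}.\tag{11}$$

For P-PPA, $t=\kappa d+O(d^3)$ is odd and holomorphic near zero, and
$$\psi_P^2=1+\frac{(p'+q-p)d^2+p'qd^4}{1+pd^2}.$$
Thus $\psi_P$ is even with $\psi_P(0)=1$. Since $p'q>0$, there are $b_0\ne0$ and $j_0\in\{2,4\}$ such that
$$\psi_P(t)^2=1+b_0t^{j_0}+O(t^{j_0+2}),\qquad\chi=1+O(t^2),\qquad z_P(t)=1+\frac\gamma\kappa t+O(t^2).\tag{12}$$

For ADMM, $d=t\phi(t)$ with $\phi(t)=\sqrt{\varphi+(\varphi-1)^2t^2/4}-(\varphi-1)t/2$. Consequently,
$$\psi_A=\frac\beta{\beta_*}\phi,\qquad\phi^2+(\varphi-1)t\phi=\varphi,\qquad z_A(t)=1+\alpha\sqrt\varphi\,t+O(t^2),\tag{13}$$
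uniformly over (5). In particular, $\psi_*=1$ and $z_*(t)=1/(1-t)$.

Fix $r>0$ so small that, for all these methods, the functions above are holomorphic near the disc $|t|\le r$, and on this disc
$$|d|\le d_0,\qquad|\psi(t)/\psi(0)-1|\le\tfrac14.\tag{14}$$
For P-PPA we also require $|X|,|Y|<1$ there.

### 3.2 An upper bound on the speed-up

**Theorem 1.** *Suppose that (4) holds, problem (1) is regular, and $L=\min\{n,\Lambda\}\ge3$. Then*
$$K_*(\delta)\le C\,\frac L{\ln L}\,K_P(\delta).$$

*Proof.* We first prove the bound with $\Lambda$ in place of $L$. Let $k=C_1K_P(\delta)$, where $C_1$ is a large constant integer. By (7) and Lemma 2(b), we may assume $k\ge\Lambda$. Since $\|T_P^{ik+j}\|\le C\delta^i$, the Neumann series gives
$$\|(z-T_P)^{-1}\|\le Ck\sum_{i\ge0}\delta^i\Lambda^{(i+1)/4}\le Ck\Lambda^{1/4}\qquad\text{for }|z|\ge\Lambda^{-1/(4k)}.\tag{15}$$

Put $\eta=c_1(\ln\Lambda)/k$, where $c_1\in(0,1)$ is a small constant. We claim that
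$$\|(z-T_*)^{-1}\|\le Ck\Lambda^{1/4}\qquad\text{for }e^{-\eta}\le|z|\le1.\tag{16}$$
Let $t=1-1/z$. From $|1-t|\le e^\eta$ we get $\operatorname{Re}t\ge|t|^2/2-2\eta$. If $\operatorname{Re}t\ge\eta$, then (16) follows from Lemma 2(c). Otherwise,
$$|t|^2\le6\eta,\qquad|\operatorname{Re}t|\le2\eta.$$
For small $c_1$, we then have $|t|\le r$ and, by (12), $|z_P(t)|\ge1-C\eta\ge\Lambda^{-1/(4k)}$. Evaluate both $\mathcal K_P$ and $\mathcal K_*$ at this $t$. By Lemma 3 and (15), every unit vector $\xi$ satisfies
$$\|\mathcal K_P\xi\|\ge c/(k\Lambda^{1/4}).\tag{17}$$

We next compare this quantity with $\varsigma=\|\mathcal K_*\xi\|$. Take $y,v$ from (10), and put $x=y+tv/\beta_*$, $u=-(\beta_*ty+v)$ and $\zeta=x+u$. These vectors have norm at most $C$, and
$$x=\Gamma_1\zeta+\mathcal K_*\xi,\qquad u=(I-\Gamma_1)\zeta-\mathcal K_*\xi.$$
Since $\langle y,v\rangle\ge0$,
$$-\operatorname{Re}\langle x,u\rangle=(1+|t|^2)\langle y,v\rangle+\big(\beta_*\|y\|^2+\|v\|^2/\beta_*\big)\operatorname{Re}t\ge-C\eta.$$
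It follows that
$$\|\Gamma_1(I-\Gamma_1)\zeta\|^2\le\langle\Gamma_1\zeta,(I-\Gamma_1)\zeta\rangle\le C(\eta+\varsigma),$$
and hence $\|(I-\Gamma_1)x\|\le C\sqrt{\eta+\varsigma}$. By (10)–(12),
$$\mathcal K_P\xi=\mathcal K_*\xi+(\chi-1)(I-\Gamma_1)x+O(|t|^3).$$
Therefore
$$\|\mathcal K_P\xi\|\le\varsigma+C\eta\sqrt{\eta+\varsigma}\le C(\varsigma+\eta^{3/2}).$$
Now $\eta^{3/2}k\Lambda^{1/4}\le(\ln k)^{3/2}k^{-1/4}$, which is arbitrarily small when $C_1$ is large. Thus (17) forces $\varsigma\ge c/(k\Lambda^{1/4})$, and Lemma 3 proves (16).

By (16) and Lemma 2(a), $\operatorname{spr}(T_*)<e^{-\eta}$. Lemma 1(b) gives $\|T_*^j\|\le C\Lambda^{1/4}e^{-\eta(j-2k)}$ for $j\ge2k$. Hence
$$K_*(\delta)\le2k+C\Lambda/\eta\le C\frac\Lambda{\ln\Lambda}K_P(\delta).\tag{18}$$

Finally, suppose that $\Lambda>n$. Applying (18) at accuracy $e^{-n}$ and then both sides of (7), we obtain
$$K_*(\delta)\le\Big\lceil\frac\Lambda n\Big\rceil K_*(e^{-n})\le\frac{C\Lambda}{\ln n}K_P(e^{-n})\le\frac{Cn}{\ln n}\cdot\frac\Lambda{a_P}\le\frac{Cn}{\ln n}K_P(\delta).$$
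This completes the proof. ◇

### 3.3 Lasso problems attaining the bound

Our examples behave like $m$ oscillators with rank-one damping, tuned so that all $2m$ slow eigenvalues of P-PPA coincide. Assigning a spectrum by rank-one damping and optimizing decay by merging eigenvalues are ideas from vibration theory; see Veselić [16] and Freitas and Lancaster [17]. Here the tuning must fit the nonconstant function $\psi_P$, and every ADMM must fail to fit it.

We use the following facts on Gauss quadrature [18, Section 1.4]. For a positive weight on $(-1,1)$, the $m$-point rule has distinct interior nodes and positive weights, and it is exact up to degree $2m-1$. Its value does not exceed the integral for a function whose $2m$-th derivative is continuous and nonnegative on $[-1,1]$.

**Lemma 4.** *There is $c_2>0$ such that, for $m\ge3$ and $0<h\le3c_2/m$, one can find*
$$F(t)=\sum_{j=1}^m\frac{\ell_j^2\,t}{t^2+\omega_j^2},$$
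*with $\ell_j>0$ and distinct $\omega_j>0$, that has the following properties.*

(a) *$1+\psi_PF$ has a zero of order at least $2m$ at $-h$.*

(b) *$\omega_j\le3mh$, $\ \sum_j\ell_j^2\le8mh$, and $\ \sum_j2h^2/(h^2+\omega_j^2)\ge m/2$.*

(c) *$F(t)\le5/4$ for $t>0$, and $F(h\ln m/m)\ge1/2$.*

*Proof.* Put $\zeta=(h-t)/(h+t)$ and $R=1-1/(2m)$. For $|\zeta|\le R$ and small $c_2$, we have $|t|\le2h/|1+\zeta|\le4mh\le r$. Expand $1/\psi_P(t)=\sum_kA_k\zeta^k$, where the $A_k$ are real.

By (12), $|1/\psi_P-1|\le Ch^2|1+\zeta|^{-2}$. The mean of $|1+\zeta|^{-2}$ on $|\zeta|=R$ is $(1-R^2)^{-1}\le2m$, and $R^{-k}\le4$ for $k<2m$. For small $c_2$, Cauchy's formula therefore gives
$$|A_0-1|+\sum_{k=1}^{2m-1}|A_k|\le Cm^2h^2\le\tfrac14.\tag{19}$$

Let $\mathsf T_k$ be the Chebyshev polynomials, and let $d\mathsf m=dx/(\pi\sqrt{1-x^2})$. By (19), $W=\sum_{k<2m}A_k\mathsf T_k$ lies between $3/4$ and $5/4$ on $[-1,1]$. Let $x_1<\dots<x_m$ and $\lambda_1,\dots,\lambda_m$ be the Gauss nodes and weights of $W\,d\mathsf m$. Consider the Poisson kernel
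$$\mathcal P(x,t)=\frac{2ht}{(1+x)t^2+(1-x)h^2}=1+2\sum_{k\ge1}\mathsf T_k(x)\zeta^k,$$
where the series converges for $|\zeta|<1$. Define $F(t)=\sum_j\lambda_j\mathcal P(x_j,t)$. This function has the required form, with
$$\ell_j^2=\frac{2h\lambda_j}{1+x_j},\qquad\omega_j^2=h^2\,\frac{1-x_j}{1+x_j}.$$
By exactness, the first $2m$ coefficients of $F$ in $\zeta$ are $A_0,\dots,A_{2m-1}$. Hence $1-\psi_PF$ vanishes to order at least $2m$ at $h$. Since $F$ is odd and $\psi_P$ is even, (a) follows.

Exactness also shows that the numbers $1+x_j$ are the eigenvalues associated with the Rayleigh quotient
$$\int(1+x)P^2W\,d\mathsf m\Big/\int P^2W\,d\mathsf m,\qquad\deg P<m.$$
Comparing with $W=1$ by the min-max principle, we get
$$1+x_j\ge\frac12\Big(1-\cos\frac{(2j-1)\pi}{2m}\Big)\ge\frac1{4m^2}.$$
Thus $\omega_j\le3mh$ and $\sum_j2h^2/(h^2+\omega_j^2)=\sum_j(1+x_j)\ge m/2$.

For $t>0$, all even derivatives of $\mathcal P$ in $x$ are nonnegative, so $F(t)\le\int\mathcal PW\,d\mathsf m\le5/4$. Taking $t=3mh$ gives $\sum_j\ell_j^2\le2tF(t)\le8mh$.

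Finally, at $t=h\ln m/m$ we have $0<\zeta<1$, $\zeta^{2m}\le m^{-4}$ and $1-\zeta\ge1/m$. By (19), the first $2m$ terms of the series for $F$ sum to at least $3/4$. All its coefficients have modulus at most $2A_0\le5/2$, so the remaining terms contribute at most $5/(2m^3)<1/4$ in modulus. ◇

By (b), we may decrease $c_2$ so that $3mh\le r/4$ and $|F(t)|\le1/8$ for $|t|\ge r/2$. Put $\Pi(t)=\prod_j(t^2+\omega_j^2)$. The next lemma shows that a polynomially small error in $\psi$ moves a zero almost to the imaginary axis.

**Lemma 5.** *Let $m$ be sufficiently large. Let $\psi$ be holomorphic near $|t|\le r$ and real on the real axis, with $\psi(0)>0$ and $|\psi/\psi(0)-1|\le1/4$ on this disc. Put $Z=1+\psi F$.*

(a) *If $\psi=\psi_P$, then $-h$ is the only zero of $\Pi Z$ in $|t|\le r$.*

(b) *If $|\psi(-h)/\psi_P(-h)-1|\ge\Delta$ with $0<\Delta\le1$, then $\Pi Z$ has a zero satisfying*
$$|t|\le9h,\qquad\operatorname{Re}t\ge-C\,\frac hm\ln\frac m\Delta.$$

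*Proof.* If $\psi(0)\ge3$, then $Z(0)=1$ and $Z(-h\ln m/m)\le1-\frac94\cdot\frac12<0$. This gives a real zero as required in (b).

Assume now that $\psi(0)<3$. Then $|\psi|\le4$, and $|Z-1|\le1/2$ for $r/2\le|t|\le r$. By Rouché's theorem, $\Pi Z$ has exactly $2m$ zeros $t_1,\dots,t_{2m}$ in $|t|\le r$, counted with multiplicity, and all satisfy $|t_i|<r/2$. Together with Lemma 4(a), this proves (a).

No $t_i$ is a pole of $F$, because these poles are simple with nonzero residues and $\psi\ne0$. Elsewhere in the closed right half-plane, $\operatorname{Re}F\ge0>\operatorname{Re}(-1/\psi)$. Hence $\operatorname{Re}t_i<0$ for all $i$.

Write $\Pi Z=U\prod_i(t-t_i)$, where $U$ is holomorphic and has no zeros in the disc. The residue theorem gives
$$\frac{U'(t)}{U(t)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3r/4}\frac{Z'(\zeta)}{Z(\zeta)}\frac{d\zeta}{\zeta-t}=O(1)\qquad(|t|\le r/2).$$
By Lemma 4, $|Z(-h)|\ge\Delta$ and $1\le Z(h)\le6$. Since $\Pi$ is even,
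$$\prod_{i=1}^{2m}\left|\frac{h+t_i}{h-t_i}\right|=\left|\frac{Z(-h)U(h)}{Z(h)U(-h)}\right|\ge c\Delta.\tag{20}$$

Moreover, $h|F'(h)|\le F(h)$, so $hZ'(h)=O(1)$. Taking the logarithmic derivative at $h$ yields
$$\sum_{i=1}^{2m}\operatorname{Re}\frac h{h-t_i}=\sum_{j=1}^m\frac{2h^2}{h^2+\omega_j^2}+O(1)\ge\frac m2-C.$$
Each term on the left is at most 1, and those with $|h-t_i|>8h$ contribute at most $m/4$ in total. For large $m$, at least $m/8$ zeros therefore satisfy $|h-t_i|\le8h$. For each of them,
$$\left|\frac{h+t_i}{h-t_i}\right|^2=1-\frac{4h|\operatorname{Re}t_i|}{|h-t_i|^2}\le\exp\Big(-\frac{|\operatorname{Re}t_i|}{16h}\Big).$$
All other factors in (20) are at most 1. Hence one of these zeros has $|\operatorname{Re}t_i|\le C(h/m)\ln(m/\Delta)$. ◇

The two parameters $\beta$ and $\varphi$ cannot match $\psi_P$ at three points, as the following lemma shows.

**Lemma 6.** *For all sufficiently small $h_0>0$ and all parameters (5), there is $h\in\{h_0,2h_0,3h_0\}$ such that $|\psi_A(-h)/\psi_P(-h)-1|\ge ch_0^4$.*

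*Proof.* Consider the determinant with rows $\big(1,\ i\psi(-ih_0),\ \psi(-ih_0)^2\big)$ for $i=1,2,3$. By (13), it vanishes for $\psi=\psi_A$. By (12), for $\psi=\psi_P$ it equals
$$b_0h_0^{j_0}\big(1-2\cdot2^{j_0}+3^{j_0}+O(h_0^2)\big),$$
whose modulus is at least $ch_0^4$. The determinant is a Lipschitz function of the three values of $\psi$ near $(1,1,1)$, and the claim follows. ◇

Using these lemmas, we build the examples as follows.

---

**Construction 1** (a lasso problem with $n\ge6m+2$ features)

1. Put $h_0=c_2/m$ and choose $\eta>0$.
2. For $i=1,2,3$, apply Lemma 4 with $h=ih_0$, and set
$$\Omega=\operatorname{diag}(\omega_j),\qquad H=\eta I+\frac{\ell\ell^T}{\beta_*},\qquad D_i=\begin{pmatrix}\sqrt\eta\,I&0\\H^{-1/2}\Omega&H^{-1/2}\end{pmatrix}.$$
3. Set $D=\operatorname{diag}(D_1,D_2,D_3,I_{n-6m})$.
4. Let $x^*$ equal 1 on the first $m$ coordinates of each block $D_i$ and on the first coordinate of the identity block, and 0 elsewhere.
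5. Set $\nu=1$ and $b=Dx^*+D^{-T}x^*$.

---

The matrix $D$ is invertible, and $\mu^*=D^T(b-Dx^*)=x^*$. Hence $x^*$ is the unique solution, it is strictly complementary, and the problem is regular.

**Theorem 2.** *Suppose that (4) holds, $m$ is sufficiently large, and $\eta>0$ is sufficiently small depending on $m$ and (4). For the problem in Construction 1 and all parameters (5),*
$$\operatorname{spr}(T_P)\le1-\frac cm,\qquad\operatorname{spr}(T_A)\ge1-\frac{C\ln m}{m^2}.$$
*Moreover, for all $\delta\in(0,1)$,*
$$K_P(\delta)\le Cm(m+\Lambda),\qquad K_A(\delta)\ge\frac{cm^2\Lambda}{\ln m}.$$

*Proof.* The problem splits into three blocks of size $2m$ and scalar blocks. By (10), $\mathcal K\xi=0$ means that, with $v=D^TDy$,
$$Xy+v=0\ \text{ on the support of }x^*,\qquad y+Yv=0\ \text{ off it}.$$
A scalar block is thus singular when $X=-1$ or $Y=-1$, respectively.

In a block $D_i$, split $y$ and $v$ into halves. Then $v_1=\eta y_1+\Omega v_2$ and $y_2=Hv_2-\Omega y_1$, and the equations become
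$$(X+\eta)y_1+\Omega v_2=0,\qquad-\Omega y_1+(H+Y)v_2=0.$$
Their determinant is $\Phi_{i,\eta}(t)=\det\big((X+\eta)(H+Y)+\Omega^2\big)$. It is a polynomial in $\eta$, and (11) gives
$$\Phi_{i,0}(t)=\det\big(t^2+\Omega^2+t\psi(t)\ell\ell^T\big)=\Pi(t)\big(1+\psi(t)F(t)\big).\tag{21}$$

*P-PPA.* By Lemma 5(a), for small $\eta$ all zeros of $\Phi_{i,\eta}$ in $|t|\le r$ lie within $h_0/2$ of $-ih_0$. By (12), the corresponding eigenvalues have modulus at most $1-ch_0$. The scalar blocks are nonsingular in this disc, since $|X|,|Y|<1$.

The image of the disc under $z_P$ contains a fixed neighbourhood of 1. By Lemma 3, every other eigenvalue satisfies $|1-z|\ge c$, and Lemma 2(b) then gives $|z|\le1-c$. This proves the bound on $\operatorname{spr}(T_P)$. Applying Lemma 1(a) to each diagonal block, with $N\le6m$ and $k=\lceil Cm\rceil$, gives the bound on $K_P$.

*ADMM with an extreme penalty.* If $\beta\ge m^2$, then $X=-1$ at $d=-1/\beta$. If $\beta\le m^{-2}$, then $Y=-1$ at $d=-\beta\varphi/(1-\beta(\varphi-1))$. Both kinds of scalar block are present. In either case, Lemma 3 gives an eigenvalue with $|z-1|\le C/m^2$.

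*ADMM with $m^{-2}\le\beta\le m^2$.* By (21) and Lemmas 5(b) and 6, one of the three functions $\Phi_{i,0}$ has a zero in the open set
$$\mathcal O=\{t\mid|t|<30h_0,\ \operatorname{Re}t>-Ch_0\ln m/m\}.$$
By Rouché's theorem, a zero in $\mathcal O$ persists under small changes of $(\beta,\varphi,\eta)$. The set $[m^{-2},m^2]\times[1,2]$ is compact, and $\Phi_{i,\eta}$ does not involve $\alpha$. Hence one threshold for $\eta$ works for all these parameters. By Lemma 3 and (13), the corresponding eigenvalue satisfies
$$|z_A|\ge\operatorname{Re}z_A\ge1-C\Big(\frac{h_0\ln m}m+h_0^2\Big)\ge1-\frac{C\ln m}{m^2}.$$
The bound on $K_A$ follows from $\|T_A^j\|\ge\operatorname{spr}(T_A)^j$. ◇

**Remark 1.** For ADMM we have $\chi=1$, so exchanging $\Gamma_1$ and $\Gamma_2$ transposes $\mathcal K$. Theorem 2 therefore covers both orders of the two subproblems. Also, replacing $\|x\|_1$ by the indicator function of the support subspace leaves $\Gamma_1$ and $\Gamma_2$ unchanged. The iterations are then affine everywhere, and the bounds hold globally for this quadratic problem.

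Combining the two bounds gives the exact order of the speed-up.

**Theorem 3.** *Suppose that (4) holds. There are $c,C,L_0>0$, depending only on the parameters in (4), such that for $L=\min\{n,\ln(1/\delta)\}\ge L_0$,*
$$c\,\frac L{\ln L}\ \le\ \sup\ \frac{\inf_{\beta,\varphi,\alpha}K_A(\delta)}{K_P(\delta)}\ \le\ C\,\frac L{\ln L}.$$
*The infimum is over (5). The supremum may be taken over regular lasso problems with $n$ features or over all regular problems (1). For $n\ge L_0$, the supremum of $a_P/\sup_{\beta,\varphi,\alpha}a_A$ over either class lies between $cn/\ln n$ and $Cn/\ln n$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $m=\lfloor(L-2)/6\rfloor$. Since $m\le\Lambda$, we have $K_P(\delta)\le Cm\Lambda$, so the ratio is at least $cm/\ln m$.

For the last assertion, let $\delta\to0$ in Theorem 1 and use $K(T,\delta)/\Lambda\to1/a(T)$. The matching lower bound is Theorem 2 with $m=\lfloor(n-2)/6\rfloor$. ◇

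## 4 Consequences for parameter tuning

In the original parameters, the penalty in Theorem 1 is given by
$$\beta_*^2=\frac{\tau^2}s\Big(\sigma+\rho+\frac{\tau^2+\varepsilon^2-2}s\Big).$$
It does not depend on the data. For the default choice $(\sigma,\rho,s,\tau,\varepsilon)=(0.8,6,3,3,1.5)$ of [1], we get $\beta_*=\sqrt{29.65}\approx5.45$. The experiments there used penalty 1 for ADMM and 10 for R-PPA, so $\beta_*$ is a natural further baseline.

**Remark 2.** The construction also compares two versions of P-PPA. Take a second admissible parameter vector with $\beta_*'\ne\beta_*$, and decrease $r$ so that (14) holds for it too. Its function in (11) has $\psi(0)=\beta_*'/\beta_*\ne1$, so Lemma 5(b) applies with a constant $\Delta$. By the proof of Theorem 2, its spectral radius on the example built for the first vector is at least $1-C\ln m/m^2$. Here the constants and $\eta$ depend on both vectors.

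Each vector thus beats the other by a factor of order at least $n/\ln n$ in asymptotic rate on some lasso problem. Since $\beta_*$ is strictly increasing in $\sigma$ and $\rho$, the trend in [1, Table 1] that smaller $\sigma$ and $\rho$ are faster can be reversed by an unbounded factor.

## 5 Conclusion and discussion

For every fixed admissible parameter vector, P-PPA can be locally faster than optimally tuned ADMM and R-PPA by an unbounded factor, even on lasso problems. On regular problems, the largest such factor has order $L/\ln L$, where $L=\min\{n,\ln(1/\delta)\}$. The two conditions observed in [1], large size and high accuracy, are both necessary for a large local advantage, and together they make one possible.

Our examples are ill-conditioned and tailored to the parameters of P-PPA, so they do not describe typical random data. The upper bound concerns the locally affine phase, and its constant is not shown to be uniform over (4). Two questions for further work are whether that constant can be made uniform, and whether the factor $\ln L$ is still saved in the nonlinear phase.
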